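\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\SX}{\mathcal{S}_X}
\newcommand{\defeq}{\stackrel{\mbox{\tiny def}}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}

\begin{document}

\title{Volumes of logistic regression models, \\ one observation at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dowty's bounds $\pi^q$ and $\binom{n}{q}\pi^q$ on the Fisher information
volume of a logistic regression model with a full-rank $n\times q$ design
matrix are derived together from one short induction. Once offsets are
allowed, deleting an observation and fixing its log-odds both lead to smaller
models of the same kind. The bounds then follow from a single cofactor, a
one-variable integral and Pascal's rule, without the Cauchy--Binet formula or
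any embedding of the model. The same induction yields an improved lower bound,
and the upper bound is shown to be sharp for all $n$ and $q$.
\end{abstract}

\section{Overview and context of results}
\label{S:overview}

Let $X$ be a real $n\times q$ matrix of rank $q$ with rows $x_1,\ldots,x_n$,
and let $\SX$ be the logistic regression model in which $n$ independent binary
observations have log-odds $x_i\beta$, for a column vector $\beta\in\R^q$. An
observation with log-odds $t$ has variance $w(t)^2$, where
\[ w(t)\defeq\frac{1}{2\cosh(t/2)}. \]
The Fisher information matrix is therefore $\sum_i w(x_i\beta)^2x_i^Tx_i$, and
the volume $\vol(\SX)$ is the integral over $\R^q$ of the square root of its
determinant. Our purpose is to simplify the proof of the main theorem of
\cite{Dowty14}.

\begin{theorem}[Dowty]
\label{T:main}
\[ \pi^q\le\vol(\SX)\le\binom{n}{q}\pi^q. \]
\end{theorem}

The idea is to prove the same bounds for models with log-odds $x_i\beta+c_i$,
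where the offsets $c_i$ are arbitrary constants. This larger class is closed
under fixing the log-odds of an observation, so it supports an induction on
$n$. Integrating over the fixed value contributes a factor of $\pi$, and the
binomial coefficient comes from Pascal's rule.

The proof in \cite{Dowty14} embeds $\SX$ in a Euclidean cube, uses exterior
algebra to write the information determinant as a sum of $\binom{n}{q}$
squared minors, and shows that the corresponding non-degenerate projections
are injective. The expansion, which is Lemma~8 there, is a case of the
Cauchy--Binet formula. The simplest earlier argument we know is that of Bulso,
Marsili and Roudi \cite[\S2.2]{BulsoEtAl19}, who quote this formula and
integrate the terms separately, each with its own change of variables. They
state an upper bound for binary covariates, but their argument applies to any
$X$, and retaining a single term gives the lower bound. Finiteness of the
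volume, in the form of propriety of the Jeffreys prior, was studied earlier in
\cite{IbrahimLaud91,ChenEtAl08}.

With the Cauchy--Binet formula granted, the argument of \cite{BulsoEtAl19} is
also brief. Our simplification is to remove the need for that formula, along
with the sum over subsets of observations and the separate integral for square
designs. We use instead the fact that a determinant is an affine function of
one entry. The resulting proof of both bounds is about as long as a proof of
the Cauchy--Binet formula alone.

The pattern of the induction is borrowed from combinatorics. The cofactor step
is the one in the deletion--contraction proof of the matrix-tree theorem
\cite[p.~57]{Bollobas98}. Iterating it would eventually produce the full
expansion in minors, but the offsets allow us to integrate after a single
step. Deletion, restriction and Pascal's rule also give the classical count of
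the regions cut out by hyperplanes \cite{Cover65}, and hyperplane arrangements
are used in \cite{ChardonEtAl26} to bound the Shtarkov sum, a discrete
relative of $\vol(\SX)$. We are not aware of an earlier application of this
induction to the volume.

Section~\ref{S:offsets} introduces offsets and Section~\ref{S:bounds} proves
Theorem~\ref{T:main}. Section~\ref{S:sharp}, which is not needed for that
proof, refines the bounds and shows that they are sharp.
Section~\ref{S:conc} concludes.

\section{Models with offsets and their volumes}
\label{S:offsets}

This section fixes our notation and records three immediate facts. For any
real $n\times q$ matrix $X$ and any $c\in\R^n$, put
\[
g_{X,c}(\beta)\defeq\sum_{i=1}^n w(x_i\beta+c_i)^2\,x_i^Tx_i,
\qquad
V(X,c)\defeq\int_{\R^q}\sqrt{\det g_{X,c}(\beta)}\,d\beta,
\]
so that $\vol(\SX)=V(X,0)$. The matrix $g_{X,c}(\beta)$ is positive
semi-definite, so $V(X,c)$ is well defined in $[0,\infty]$. As usual, an empty
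determinant is $1$ and $\R^0$ is a point of mass $1$, so $V(X,c)=1$ when
$q=0$.

\begin{enumerate}
\item[(i)] If $X$ has rank less than $q$ then $V(X,c)=0$, since $Xv=0$ implies
$g_{X,c}(\beta)v=0$.
\item[(ii)] If $M$ is an invertible $q\times q$ matrix then $V(XM,c)=V(X,c)$.
This is a linear substitution, since $g_{XM,c}(\beta)=M^Tg_{X,c}(M\beta)M$.
\item[(iii)] $\int_\R w(t)\,dt=\bigl[2\arctan e^{t/2}\bigr]_{-\infty}^{\infty}=\pi$.
\end{enumerate}

\section{Bounds on the volume}
\label{S:bounds}

We now prove the following statement, whose case $c=0$ is
Theorem~\ref{T:main}.

\begin{theorem}
\label{T:offsets}
If $X$ is an $n\times q$ matrix of rank $q$ and $c\in\R^n$ then
\[ \pi^q\le V(X,c)\le\binom{n}{q}\pi^q. \]
\end{theorem}

\begin{proof}
We use induction on $n$. If $q=0$ then all three quantities equal $1$, and
this covers $n=0$. Otherwise $X$ has a non-zero row, so after reordering the
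observations and applying (ii) we may assume that $x_n=(0,\ldots,0,1)$. Write
\[
X=\begin{bmatrix}Z&z\\0&1\end{bmatrix},\qquad
Y=\begin{bmatrix}Z&z\end{bmatrix},\qquad
\beta=\begin{bmatrix}\alpha\\t\end{bmatrix},\qquad
c=\begin{bmatrix}c'\\c_n\end{bmatrix},
\]
where $t\in\R$. The $(n-1)\times(q-1)$ matrix $Z$ has rank $q-1$, because the
columns of $X$ are linearly independent.

The matrix $g_{X,c}(\beta)$ is $g_{Y,c'}(\beta)$ with $w(t+c_n)^2$ added to
its last diagonal entry. Removing the last row and column of either matrix
leaves $g_{Z,c'+tz}(\alpha)$. Hence
\begin{equation}
\label{E:step}
\det g_{X,c}(\beta)
=\underbrace{\det g_{Y,c'}(\beta)}_{a^2}
+\underbrace{w(t+c_n)^2\det g_{Z,c'+tz}(\alpha)}_{b^2},
\end{equation}
where $a,b\ge0$. Integrating $b\le\sqrt{a^2+b^2}\le a+b$ over $\R^q$ gives
$B\le V(X,c)\le A+B$, where, by Tonelli's theorem,
\begin{equation}
\label{E:AB}
A\defeq\int a\,d\beta=V(Y,c'),\qquad
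B\defeq\int b\,d\beta=\int_\R w(t+c_n)\,V(Z,c'+tz)\,dt.
\end{equation}
Now $A\le\binom{n-1}{q}\pi^q$, by the induction hypothesis if $Y$ has rank $q$
and by (i) if not. Also $\pi^q\le B\le\binom{n-1}{q-1}\pi^q$, by the induction
hypothesis for $Z$ and (iii). Therefore
\[
\pi^q\le V(X,c)\le\binom{n-1}{q}\pi^q+\binom{n-1}{q-1}\pi^q
=\binom{n}{q}\pi^q. \qedhere
\]
\end{proof}

\section{Refinements and sharpness}
\label{S:sharp}

In this section we extract a little more from the induction and then show that
the constants in Theorem~\ref{T:main} cannot be improved.

For a $q$-element set $I\subseteq\{1,\ldots,n\}$, let $X_I$ be the square
matrix with rows $x_i$, $i\in I$. Call $I$ a \emph{basis} if $\det X_I\ne0$,
and let $N(X)$ be the number of bases. Theorem~13 of \cite{Dowty14} places
$\vol(\SX)$ between $\binom{n}{q}^{-1/2}N(X)\pi^q$ and $N(X)\pi^q$. The lower
bound below is larger whenever $0<N(X)<\binom{n}{q}$.

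\begin{theorem}
\label{T:bases}
For every $n\times q$ matrix $X$ and every $c\in\R^n$,
\[ \sqrt{N(X)}\,\pi^q\le V(X,c)\le N(X)\,\pi^q. \]
\end{theorem}

\begin{proof}
All three quantities are $1$ if $q=0$, and $0$ if $X$ has rank less than $q$.
Otherwise we follow the induction above, noting that reordering the rows and
replacing $X$ by $XM$ do not change $N(X)$. Sorting the bases according to
whether they contain $n$ gives $N(X)=N(Y)+N(Z)$. By (\ref{E:AB}), (iii) and
the induction hypothesis,
\[
\sqrt{N(Y)}\,\pi^q\le A\le N(Y)\,\pi^q,\qquad
\sqrt{N(Z)}\,\pi^q\le B\le N(Z)\,\pi^q.
\]
The result follows from $\sqrt{A^2+B^2}\le V(X,c)\le A+B$, in which the first
inequality is the triangle inequality for the integral of the $\R^2$-valued
function $(a,b)$.
\end{proof}

\begin{corol}
\label{C:min}
Among $n\times q$ matrices of rank $q\ge1$ with exactly $m\ge q$ non-zero
rows, the minimum of $\vol(\SX)$ is $\pi^q\sqrt{m-q+1}$.
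\end{corol}

\begin{proof}
Fix a basis. Each of the other $m-q$ non-zero rows can be exchanged for one of
its members, and the resulting bases are distinct. So $N(X)\ge m-q+1$, and
Theorem~\ref{T:bases} gives the bound. For equality, let the non-zero rows be
those of the $q\times q$ identity matrix together with $m-q$ further copies of
its first row. The integrand is then $\sqrt{m-q+1}\prod_j w(\beta_j)$.
\end{proof}

The case $m=q$ shows that the lower bound in Theorem~\ref{T:main} is attained.
The case $m=n$ proves the lower bound conjectured for binary covariates in
\cite[\S2.2]{BulsoEtAl19}, where the quantity denoted $e^C$ is our
$n^{-q/2}\vol(\SX)$.

The upper bound is shown to be sharp for $q=1$ in \cite[\S4]{Dowty14}, using
rows of widely different sizes. The same device works for every $q$, provided
that it separates the sizes of all the non-zero minors.

\begin{theorem}
\label{T:sharp}
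Let $X$ have rank $q\ge1$, and let $X(s)$ have rows $s^{2^i}x_i$ for
$i=1,\ldots,n$. Then $\vol(\mathcal{S}_{X(s)})\to N(X)\pi^q$ as $s\to\infty$.
In particular, the supremum of $\vol(\SX)$ over $n\times q$ matrices of rank
$q$ is $\binom{n}{q}\pi^q$.
\end{theorem}

\begin{proof}
Let $s>0$, write $\lambda_i=s^{2^i}x_i\beta$, and let $I$ and $J$ range over
the bases. The linear map $\beta\mapsto(\lambda_i)_{i\in I}$ has absolute
determinant $\delta_I=s^{k_I}|\det X_I|$, where the exponents
$k_I=\sum_{i\in I}2^i$ are distinct. The determinant is monotone on positive
semi-definite matrices, so discarding the observations outside $I$ gives
\[
\sqrt{\det g_{X(s),0}(\beta)}\ge
f_I(\beta)\defeq\delta_I\prod_{i\in I}w(\lambda_i).
\]

Fix $R>0$ and let $P_I=\{\beta : |\lambda_i|\le R\text{ for all }i\in I\}$.
This set has Lebesgue measure $(2R)^q/\delta_I$, and
$\int_{P_I}f_I\,d\beta=\kappa_R^q$, where $\kappa_R=\int_{-R}^Rw(t)\,dt$. The
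sets $Q_I=P_I\setminus\bigcup_{J:\,k_J>k_I}P_J$ are disjoint and
$f_I\le\delta_I$, so
\[
\vol(\mathcal{S}_{X(s)})\ge\sum_I\int_{Q_I}f_I\,d\beta
\ge N(X)\kappa_R^q-(2R)^q\sum_{I,J:\,k_J>k_I}\frac{\delta_I}{\delta_J}.
\]
The last sum tends to $0$ as $s\to\infty$, and $\kappa_R\to\pi$ as
$R\to\infty$. Hence
$\liminf_{s\to\infty}\vol(\mathcal{S}_{X(s)})\ge N(X)\pi^q$.
Theorem~\ref{T:bases} supplies the matching upper bound, since
$N(X(s))=N(X)$. Finally, the Vandermonde rows $x_i=(1,i,\ldots,i^{q-1})$ give
$N(X)=\binom{n}{q}$.
\end{proof}

\section{Conclusions}
\label{S:conc}

Allowing offsets reduces both bounds of Theorem~\ref{T:main} to the identity
(\ref{E:step}), which describes the effect of one observation on the
information determinant. The logistic link enters that proof only through the
value of $\int_\R w$. If the success probability is instead $F(t)$, for a
continuously differentiable, strictly increasing distribution function $F$,
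then the information matrix has the same form with $w=F'/\sqrt{F(1-F)}$, and
$\int_\R w=\int_0^1du/\sqrt{u(1-u)}=\pi$. So the same proof gives the same
bounds for the probit and complementary log-log links, with arbitrary offsets.

\end{document}
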